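# Optimal Projection-free Online Learning Requires Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Frank-Wolfe spends one linear optimization per round and stores a few vectors, but its regret is larger than that of projected gradient descent. Recent lower bounds show that this gap is unavoidable when the dimension grows with the horizon. We show that for algorithms with subquadratic memory it persists at every horizon. In dimension $n$, any algorithm that keeps $M\ge n$ bits between rounds and makes on average $B$ oracle calls per round has regret $\Omega\big((n^2/M)^{1/4}\sqrt{T/B}\big)$ for all $T\ge n$.

The bound is unconditional. It holds for linear costs and randomized algorithms, and it allows separation queries and unlimited preprocessing of the domain. Conversely, $O(n^2\log T)$ bits suffice for $O(\sqrt T)$ regret once $T$ exceeds a polynomial in $n$. Optimal regret with one linear optimization per round, on average, therefore has memory complexity $\tilde\Theta(n^2)$.

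## 1. Introduction

Online Gradient Descent (Zinkevich, 2003) has regret $O(\sqrt T)$ on any convex subset of the unit ball, with no dependence on the dimension $n$. It stores a single vector, but it computes a projection in every round. Hazan & Kale (2012) replaced the projection by one linear optimization and obtained regret $O(T^{3/4})$. They asked whether this can be improved, and how many linear optimizations optimal regret requires.

The exponent $3/4$ is now known to be optimal in the worst case over dimensions (Aggarwal, 2026; Weibel et al., 2026; see also Sinha, 2026). In those lower bounds the learner runs out of time before it has explored the domain. This leaves open the situation where the domain is fixed and the data keep arriving. One might hope that a method as light as Frank-Wolfe pays for exploration once, and then catches up with gradient descent.

We show that no such method exists. Throughout, the domain lies in the unit ball of $\mathbb R^n$ and the costs are 1-Lipschitz. As in Hazan & Kale (2012), the adversary chooses the cost after seeing the learner's point.

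**Theorem 1.1.** *There is an absolute constant $c>0$ such that the following holds for all $n$, $T$, $B\ge1$ and $M\ge n$. For every randomized algorithm that keeps $M$ bits between rounds and makes at most $BT$ linear optimization or separation calls in expectation, there are a polytope, oracles for it, and an adversary with linear costs for which the expected regret is at least*

$$c\,\sqrt{\frac TB}\,\left(\frac{n\cdot\min\{n,BT\}}{M}\right)^{1/4}.$$

*Furthermore, if $T\ge n^{15}/c$, then regret $O(\sqrt T)$ is attainable on every domain with $O(n^2\log T)$ bits and $T$ linear optimizations. Thus for $B=1$ and such $T$, the minimax regret is as follows:*

| Memory in bits | Regret |
|---|---|
| $O(n\log T)$ | $\Omega\big((n/\log T)^{1/4}\sqrt T\big)$ |
| $n^{2-\alpha}$, $\ 0\le\alpha\le1$ | $\Omega(n^{\alpha/4}\sqrt T)$ |
| $Cn^2\log T$, $\ C$ a large constant | $\Theta(\sqrt T)$ |

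Since finite memory forces rounding, we let the learner play outside the domain and add the distance to its cost. Section 2 gives the precise model. The lower bound is our main result, and it has three consequences.

**The gap does not amortize.** The factor $(n^2/M)^{1/4}$ multiplies $\sqrt T$ however large $T$ is. Hence no algorithm with $n^{2-\Omega(1)}\,\mathrm{polylog}\,T$ bits and polylogarithmically many calls per round has regret $\tilde O(\sqrt T+\mathrm{poly}(n))$.

**Calls trade against memory.** Regret $O(\sqrt T)$ at a horizon $T\ge n$ requires $MB^2=\Omega(n^2)$. An algorithm that stores a constant number of vectors needs $\tilde\Omega(\sqrt n)$ linear optimizations per round. An algorithm that makes one call per round needs $\Omega(n^2)$ bits.

**Preprocessing does not help.** The initial memory may be an arbitrary function of the domain. Computation and workspace within a round are unlimited, and the calls may be distributed among the rounds in any way.

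### 1.1. Some Algorithms to Which the Bound Applies

**Frank-Wolfe methods.** In the adversarial setting, Online Frank-Wolfe computes its next point from the initial point, the current point and the sum of the gradients. At logarithmic precision these take $O(n\log(nT))$ bits. The theorem shows that no change of step size, regularizer or momentum can give it optimal regret. Neither can a cache of $n^{1-\Omega(1)}$ boundary points stored at that precision.

**Perturbation methods.** Follow the Perturbed Leader (Kalai & Vempala, 2005) and its averaged version (Hazan & Minasyan, 2020) also need only a few vectors. We do not charge for storing random bits, so any way of correlating the perturbations is covered.

**Separation and membership methods.** Garber & Kretzu (2022) and Mhammedi (2022; 2025) use these oracles to obtain $\sqrt T$ rates that depend on the aspect ratio of the domain. The theorem shows that without a bound on the aspect ratio, combining these oracles with linear optimization still does not give optimal regret in small memory.

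### 1.2. Discussion of Main Result

The hard domain is the graph of a random linear map $A$ over a known polytope. To play a feasible point, the learner must output both $\mathbf y$ and $A\mathbf y$. It cannot store $A$. Informally, it can evaluate $A$ in about $M/n$ remembered directions, and on the span of the vertices it has recently been given.

We arrange for that span to be of little use. Each vertex carries a random noise vector, which the adversary penalizes. The useful coordinates are split into $p$ blocks of radius $1/\sqrt p$, and the adversary works on one block at a time. The learner must then combine about $p$ vertices before the useful part outweighs the noise. In effect it can respond to a new direction only once every $p/B$ rounds. The comparator has no noise and profits from all blocks at once, which gives regret $\sqrt{Tp/B}$.

A large $p$ requires many vertices, and among many vertices there are small sets whose noise cancels. This limits $p$ to about $n/\sqrt M$.

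The main difficulty is that memory can hold arbitrary functions of $A$, at many different precisions. We handle this with a single determinant inequality, which does not depend on the scale of the learner's moves. For this reason the bound loses no factor in $T$.

### 1.3. Related Work

The closest results are the lower bounds cited above. Aggarwal (2026) shows that with $Q\ge1$ calls in total, the minimax regret in the worst case over dimensions is $\Theta(\max\{\sqrt T,T/Q^{1/4}\})$. Those bounds do not restrict memory, and they need the dimension to grow with $T$. Indeed, a cutting-plane method computes an approximate projection from $O(n\log(nT))$ linear optimizations, so gradient descent run in blocks has regret $\tilde O(\sqrt{nT})$.

Marsden et al. (2022) proved the first superlinear memory lower bound for query-efficient offline convex optimization. It was followed by Blanchard et al. (2023), Chen & Peng (2023) and Blanchard (2024). From this line of work we take the idea of hiding a random matrix and charging independent vectors near its kernel against the memory. Related arguments appear for matrix-vector data structures (Chakraborty et al., 2018). Memory bounds for the experts problem (Peng & Rubinstein, 2023) concern the storage of past costs, for which near-linear memory suffices.

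Choosing each cost orthogonal to the learner's point goes back to Abernethy et al. (2008). Chen et al. (2020) use it against learners that may switch only a limited number of times. Our learners switch freely, and we derive an effective limit from their memory. The fact that an average of few nearly orthogonal vertices has large norm underlies the offline bounds of Jaggi (2013) and Lan (2013).

The upper bound is included to locate the memory threshold. It is assembled from shallow cuts (Grötschel et al., 1988) and the Online Newton Step (Hazan et al., 2007), and is close in spirit to Mhammedi (2025).

## 2. Preliminaries

**Online convex optimization.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$, and let $\mathcal K\subseteq\mathbb B$ be convex and compact. In round $t$ the learner plays $\mathbf x_t\in\mathbb R^n$. The adversary sees $\mathbf x_t$ and reveals a convex 1-Lipschitz function $f_t:\mathbb R^n\to\mathbb R$. We define

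$$\text{Regret}:=\sum_{t=1}^T\big[f_t(\mathbf x_t)+\operatorname{dist}(\mathbf x_t,\mathcal K)\big]-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf x).$$

For a learner that plays in $\mathcal K$, this is the usual regret.

Every learner can be forced to have expected regret at least $\sqrt{T/2}$. To see this, take $\mathcal K=[-\mathbf e_1,\mathbf e_1]$ and costs $\pm\mathbf e_1\cdot\mathbf x$ with random signs. Each bracket is at least the cost of the projection of $\mathbf x_t$, which has mean zero, and Khintchine's inequality bounds the comparator's cost.

**Oracles.** A linear optimization oracle maps $\mathbf v$ to a minimizer of $\mathbf v\cdot\mathbf x$ over $\mathcal K$. A separation oracle either confirms that a point lies in $\mathcal K$, or returns some linear inequality that holds on $\mathcal K$ and fails at the point. The oracles are part of the instance.

**Definition 2.1.** *An $(M,B)$-algorithm carries a state in $\{0,1\}^M$ from each round to the next. Within a round it may perform any measurable computation on real numbers, and may call the oracles both before and after playing. It has free access to $n$, $t$, $T$ and a random tape independent of the instance. On every instance, its expected total number of calls is at most $BT$.*

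For the lower bound, we also let the initial state depend arbitrarily on $\mathcal K$ and on the tape.

**Gaussian facts.** We use the following standard results. Part 1 is in Davidson & Szarek (2001), part 2 is Wendel's theorem (1962), and part 3 is Bartlett's decomposition (Muirhead, 1982). Parts 4 and 5 are direct integrations.

**Lemma 2.1.** *Let $G$ be an $a\times b$ matrix with independent standard Gaussian entries.*

1. *$\Pr[\|G\|>\sqrt a+\sqrt b+t]\le e^{-t^2/2}$.*
2. *The origin lies outside the convex hull of the columns of $G$ with probability $\Pr[\mathrm{Bin}(b-1,\frac12)\le a-1]$.*
3. *If $a\ge b$, then $\det(G^\top G)$ is distributed as a product of independent variables $\chi^2_a,\chi^2_{a-1},\dots,\chi^2_{a-b+1}$.*
4. *$\mathbf E\,e^{\chi_a^2/4}=2^{a/2}$, and $\mathbf E\,(\chi^2_a)^{-s}\le(a-2s)^{-s}$ for integers $0<s<a/2$.*
5. *A Gaussian vector $\boldsymbol\xi$ with covariance $\Sigma$ and any mean satisfies $\mathbf E\,e^{-\|\boldsymbol\xi\|^2/2}\le\det(I+\Sigma)^{-1/2}$.*

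## 3. Adversary and Analysis

### 3.1. Adversary.

Let $N=\lfloor n/3\rfloor$. Fix integers $r$ and $p$ with

$$r\ge4,\qquad p\ge8,\qquad p^2r\le N,\qquad M\le rN, \tag{1}$$

and put $q=pr$. Then $q\le N/8$ and $N\ge256$.

Write a point of $\mathbb R^n$ as $\mathbf x=(\mathbf w,\mathbf z,\mathbf s)$, with $\mathbf w\in\mathbb R^{n-2N}$ and $\mathbf z,\mathbf s\in\mathbb R^N$, and let $\mathbf y=(\mathbf w,\mathbf z)$. Split the first $q$ coordinates of $\mathbf w$ into blocks $\mathbf w^1,\dots,\mathbf w^p\in\mathbb R^r$.

**The base polytope.** Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^r$, of size at most $5^r$. Let $\mathcal U$ be the set of vectors in $\mathbb R^{n-2N}$ whose blocks all lie in $p^{-1/2}\mathcal N$ and whose other coordinates are zero. These are unit vectors, and $|\mathcal U|\le5^q\le e^{N/4}$.

To each $\mathbf u\in\mathcal U$ we attach $4N$ noise vectors $\mathbf z_{\mathbf u,1},\dots,\mathbf z_{\mathbf u,4N}\in\mathbb R^N$. The points $(\mathbf u,\mathbf z_{\mathbf u,j})$ are called *base points*, and $\mathcal P$ is their convex hull. Their number $V$ satisfies

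$$(V+N+2)^q\le(6N\cdot5^q)^q\le e^{3rN}, \tag{2}$$

since $q^2\le rN$, $q\le r\sqrt N$ and $\ln(6N)\le\sqrt N$.

Lemma 3.1 below shows that the noise vectors can be chosen to have three properties, where $C_1$ is an absolute constant.

* **(P1)** Every noise vector has norm at most 3.
* **(P2)** $(\mathbf u,\mathbf 0)\in\mathcal P$ for every $\mathbf u\in\mathcal U$.
* **(P3)** For every $i\le p$ and every subspace $\mathcal Y$ spanned by at most $q$ base points, there is a positive definite $r\times r$ matrix $Q$ with $\det Q\ge C_1^{-r}$ such that
$$(\mathbf w^i)^\top Q\,\mathbf w^i\le\operatorname{dist}\big((\mathbf w,\mathbf z),\mathcal Y\big)^2+\|\mathbf z\|^2\quad\text{for all }(\mathbf w,\mathbf z).$$

We fix such a choice. It may be known to the learner.

**The domain.** Let $A$ be an $N\times(n-N)$ matrix with independent Gaussian entries of mean zero and variance $1/N$. Set

$$\mathcal K=\{(\mathbf y,A\mathbf y):\mathbf y\in\mathcal P\}.$$

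Since $n-N\le3N$, Lemma 2.1 gives $\|A\|\le4$ with probability at least $1-e^{-N/2}$. In that case $\mathcal K\subseteq14\,\mathbb B$ by (P1). We work at this scale and rescale at the end.

**The oracles.** Order the base points. The linear optimization oracle returns $(\mathbf b,A\mathbf b)$ for the first optimal base point $\mathbf b$.

On a query $(\mathbf y,\mathbf s)$, the separation oracle looks for the first row $A_j$ with $s_j\ne A_j\cdot\mathbf y$, and returns the violated side of that equation. If there is no such row, it answers using a fixed separation oracle for $\mathcal P$.

**The costs.** For a list $\Lambda$ of fewer than $r$ vectors in $\mathbb R^r$, let $\operatorname{dir}(\Lambda)$ be a unit vector orthogonal to all of them. It is chosen by a fixed measurable rule that depends only on $\Lambda$. Write $\hat{\mathbf z}=\mathbf z/\|\mathbf z\|$, with $\hat{\mathbf 0}=\mathbf 0$. Define the absolute constants

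$$\theta=e^{-13}(2C_1)^{-1/2},\qquad\varepsilon=\theta/5.$$

---

**Algorithm 1** The adversary

---

1. Input parameters: epoch length $\ell\le q$, and number $E$ of epochs per block.
2. **for** $i=1,\dots,p$, set $\mathbf S_i=\mathbf 0$ and run $E$ epochs, each as follows:
3. &emsp;Set $\Lambda=\emptyset$ and $\mathbf h=\pm\operatorname{dir}(\Lambda)$, with the sign chosen so that $\mathbf h\cdot\mathbf S_i\ge0$.
4. &emsp;**for** each of the next $\ell$ rounds $t$ **do**
5. &emsp;&emsp;Observe $\mathbf x_t=(\mathbf w_t,\mathbf z_t,\mathbf s_t)$.
6. &emsp;&emsp;**if** $\varepsilon|\mathbf h\cdot\mathbf w_t^i|>\frac12\|\mathbf z_t\|+\operatorname{dist}(\mathbf x_t,\mathcal K)$ **then** *switch*: append $\mathbf w_t^i$ to $\Lambda$. If $|\Lambda|<r$, set $\mathbf h=\pm\operatorname{dir}(\Lambda)$ with $\mathbf h\cdot\mathbf S_i\ge0$. Otherwise set $\mathbf h=\mathbf 0$.
7. &emsp;&emsp;Output $f_t(\mathbf x)=\varepsilon\,\mathbf h\cdot\mathbf w^i+\frac12\hat{\mathbf z}_t\cdot\mathbf z$, and set $\mathbf S_i\leftarrow\mathbf S_i+\mathbf h$.
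8. In any remaining rounds, output $f_t=0$.

---

The costs are linear and 1-Lipschitz. In a round with a switch, the new $\mathbf h$ is orthogonal to $\mathbf w_t^i$. In every other round the test in step 6 fails. Hence in all rounds

$$f_t(\mathbf x_t)+\operatorname{dist}(\mathbf x_t,\mathcal K)\ge0. \tag{3}$$

### 3.2. Analysis.

By (3), the learner can keep its regret small only by keeping the sums $\mathbf S_i$ short, and for that it must force frequent switches. The next theorem shows that it cannot.

**Theorem 3.1.** *Assume (1), and run Algorithm 1 against any algorithm with $M$ bits of state. For each epoch, the probability that $\|A\|\le4$, the learner makes at most $q$ calls during the epoch, and $r$ switches occur in it, is at most $e^{-rN}$.*

*Proof.* Fix the learner's random tape, so that only $A$ is random.

*Step 1: records.* The *record* of an epoch with at most $q$ calls consists of:

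* the learner's state at the start of the epoch;
* a label for each call, which is the base point returned, the index of the row returned, or the symbol "no row";
* the rounds in which switches occur;
* the at most $r$ signs chosen in steps 3 and 6.

We pad the list of labels to length $q$ with blanks. By (1) and (2), the number of possible records is at most

$$2^M\,(V+N+2)^q\,2^{\ell}\,2^r\le e^{5rN}.$$

Fix a record with $r$ switches. Let $\mathcal Y$ be the span of the base points it names, and let $J$ be the set of rows it names. Let $\mathcal F$ be the $\sigma$-field generated by the restriction of $A$ to $\mathcal Y$ and by the rows $A_j$ with $j\in J$.

We can *replay* the epoch using only the record and $\mathcal F$. Start the learner in the recorded state and answer its calls according to the labels. Switch in the recorded rounds, using the recorded signs. The vectors $\operatorname{dir}(\Lambda)$ and $\hat{\mathbf z}_t$ are computed from the points played during the replay. If the replay is ever undefined, abort it. Whenever the fixed record is the true one, the replay reproduces the true epoch.

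Consider the $b$-th switch of the replay, and let $\mathbf h_b$ be the direction held just before it. Divide the point $\mathbf x_t$ played in that round by $|\mathbf h_b\cdot\mathbf w_t^i|$, aborting if this number is zero. Call the result $(\bar{\mathbf y}_b,\bar{\mathbf s}_b)$, where $\bar{\mathbf y}_b=(\bar{\mathbf w}_b,\bar{\mathbf z}_b)$. These vectors are $\mathcal F$-measurable.

Suppose the record is the true one and $\|A\|\le4$. The linear map $(\mathbf y,\mathbf s)\mapsto\mathbf s-A\mathbf y$ vanishes on $\mathcal K$ and has norm at most 5. The test in step 6 therefore implies

$$\|\bar{\mathbf z}_b\|\le\theta\quad\text{for all }b\le r, \tag{4}$$

$$\|\bar{\mathbf s}_b-A\bar{\mathbf y}_b\|\le\theta\quad\text{for all }b\le r. \tag{5}$$

By a union bound over records, it suffices to show that for the fixed record, the probability that the replay completes and satisfies (4) and (5) is at most $e^{-6rN}$. In this calculation we do not condition on the record being the true one. We condition only on $\mathcal F$, and assume that the replay completes and (4) holds.

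*Step 2: the points span a large volume outside $\mathcal Y$.* Let $W$, $Z$ and $Y$ be the matrices whose $b$-th columns are $\bar{\mathbf w}_b^i$, $\bar{\mathbf z}_b$ and $\bar{\mathbf y}_b$, respectively. Let $R$ be the orthogonal projection onto $\mathcal Y^\perp$, and put $G=Y^\top RY$.

The unit vector $\mathbf h_b$ is orthogonal to the first $b-1$ columns of $W$, and has inner product $\pm1$ with the $b$-th. So each column is at distance at least 1 from the span of the earlier ones, and $|\det W|\ge1$.

Applying (P3) to the vectors $Y\boldsymbol\alpha$, for all $\boldsymbol\alpha\in\mathbb R^r$, gives $W^\top QW\preceq G+Z^\top Z$. Therefore

$$\begin{aligned}
C_1^{-r}\le\det(W^\top QW)&\le\det(G+\theta^2I+Z^\top Z)\\
&\le\det(G+\theta^2I)\,\det(I+\theta^{-2}Z^\top Z)\\
&\le2^r\det(G+\theta^2I).
\end{aligned}$$

The second line uses $(G+\theta^2I)^{-1}\preceq\theta^{-2}I$. The third uses (4) and Hadamard's inequality. By the choice of $\theta$,

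$$\det(I+\theta^{-2}G)\ge(2C_1\theta^2)^{-r}=e^{26r}. \tag{6}$$

*Step 3: the learner cannot predict $A$ on these points.* For $j\notin J$, let $\boldsymbol\xi_j\in\mathbb R^r$ be the vector whose $b$-th entry is the $j$-th coordinate of $\bar{\mathbf s}_b-A\bar{\mathbf y}_b$.

The record is fixed, so $\mathcal Y$ and $J$ are deterministic. The vectors $RA_j$ with $j\notin J$ are thus independent of each other and of $\mathcal F$. Given $\mathcal F$, the $\boldsymbol\xi_j$ are therefore independent Gaussian vectors with covariance $G/N$. There are at least $N-q\ge N/2$ of them.

Condition (5) implies $\sum_{j\notin J}\|\boldsymbol\xi_j\|^2\le r\theta^2$. By Markov's inequality, part 5 of Lemma 2.1, and (6),

$$\begin{aligned}
\Pr[(5)\mid\mathcal F]&\le e^{rN/2}\prod_{j\notin J}\mathbf E\Big[e^{-N\|\boldsymbol\xi_j\|^2/(2\theta^2)}\,\Big|\,\mathcal F\Big]\\
&\le e^{rN/2}\det(I+\theta^{-2}G)^{-N/4}\ \le\ e^{-6rN}.
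\end{aligned}$$

This is the bound required in Step 1. $\square$

It remains to construct the base polytope.

**Lemma 3.1.** *Under (1), the noise vectors can be chosen so that (P1), (P2) and (P3) hold with $C_1=44e^{32}$.*

*Proof.* Draw the noise vectors independently from the centered Gaussian distribution with covariance $I/N$.

By part 1 of Lemma 2.1, each has norm above 3 with probability at most $e^{-N}$. So (P1) fails with probability at most $4Ne^{-3N/4}$.

By part 2 and Hoeffding's inequality, the $4N$ noise vectors of a given $\mathbf u$ fail to contain the origin in their hull with probability at most $e^{-N/2}$. So (P2) fails with probability at most $e^{-N/4}$.

For (P3) it is enough to consider sets of exactly $q$ base points, since enlarging $\mathcal Y$ only decreases distances. Fix $i$ and the indices of $q$ distinct base points. Let $U$ be the $r\times q$ matrix of their $i$-th blocks, and let $Z$ be the $N\times q$ matrix of their noise vectors. The matrix $U$ is deterministic, and $\|U\|_F^2=q/p=r$.

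Choose an orthonormal basis of $\mathbb R^q$ whose last $q-r$ vectors lie in the kernel of $U$. In this basis $U=[U_1,0]$ and $Z=[Z_1,Z_2]$, where $U_1$ and $Z_1$ have $r$ columns. The entries of $Z$ are still independent Gaussians.

Let $\Pi$ be the projection onto the orthogonal complement of the range of $Z_2$, and put $\Gamma=Z_1^\top\Pi Z_1$. Then $N\Gamma$ is distributed as the Gram matrix of $r$ independent standard Gaussian vectors in dimension $N-q+r$. For $\boldsymbol\alpha=(\boldsymbol\alpha_1,\boldsymbol\alpha_2)$ we have

$$\|Z\boldsymbol\alpha\|^2\ge\|\Pi Z\boldsymbol\alpha\|^2=\boldsymbol\alpha_1^\top\Gamma\boldsymbol\alpha_1.$$

Given $(\mathbf w,\mathbf z)$, let $\boldsymbol\alpha$ be the coefficient vector of the nearest point of $\mathcal Y$. Then

$$\begin{aligned}
\operatorname{dist}\big((\mathbf w,\mathbf z),\mathcal Y\big)^2+\|\mathbf z\|^2
&\ge\|\mathbf w^i-U_1\boldsymbol\alpha_1\|^2+\|\mathbf z-Z\boldsymbol\alpha\|^2+\|\mathbf z\|^2\\
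&\ge\|\mathbf w^i-U_1\boldsymbol\alpha_1\|^2+\tfrac12\boldsymbol\alpha_1^\top\Gamma\boldsymbol\alpha_1\\
&\ge(\mathbf w^i)^\top Q\,\mathbf w^i,
\end{aligned}$$

where $Q=(I+2U_1\Gamma^{-1}U_1^\top)^{-1}$ and the last step minimizes over $\boldsymbol\alpha_1$. By Sylvester's determinant identity and the AM-GM inequality,

$$\det Q^{-1}=\frac{\det(\Gamma+2U_1^\top U_1)}{\det\Gamma}\le\frac{(\operatorname{tr}\Gamma/r+2)^r}{\det\Gamma}. \tag{7}$$

The variable $N\operatorname{tr}\Gamma$ is chi-squared with at most $rN$ degrees of freedom. By part 4 of Lemma 2.1,

$$\Pr[\operatorname{tr}\Gamma>20r]\le2^{rN/2}e^{-5rN}\le e^{-4rN}.$$

By part 3, $\det(N\Gamma)$ is a product of $r$ independent chi-squared variables, each with at least $7N/8$ degrees of freedom. Take $s=\lceil N/8\rceil\le3N/16$. Part 4 gives $\mathbf E(\det\Gamma)^{-s}\le2^{rs}$, and hence

$$\Pr\big[\det\Gamma<(2e^{32})^{-r}\big]\le e^{-32rs}\le e^{-4rN}.$$

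Outside these two events, (7) gives $\det Q\ge C_1^{-r}$. By (2), property (P3) fails with probability at most $2pV^qe^{-4rN}\le2pe^{-rN}$. Since $N\ge256$, the three failure probabilities sum to less than 1. $\square$

## 4. Regret Bounds

The two theorems of this section together give Theorem 1.1.

### 4.1. Subquadratic Memory

**Theorem 4.1.** *Let $B\ge1$ and $k=M/n\ge1$. For every $(M,B)$-algorithm there are a polytope $\mathcal K\subseteq\mathbb B$, oracles for it, and an adversary with 1-Lipschitz linear costs such that*

$$\mathbf E[\mathrm{Regret}]\ge c\,\sqrt{T/B}\,\big(\min\{n,BT\}/k\big)^{1/4}.$$

*If the algorithm is deterministic, the costs can be fixed in advance.*

*Proof.* If $n<8$, the bound follows from the lower bound $\sqrt{T/2}$ of Section 2. So assume $n\ge8$, which gives $N\ge n/4$. Set

$$r=\lceil4k\rceil,\qquad p=\Big\lfloor\sqrt{\min\{N,BT\}/r}\Big\rfloor.$$

Then $M\le rN$ and $\min\{n,BT\}/k\le20(p+1)^2$. It therefore suffices to prove a bound of $\Omega(\sqrt{T(p+1)/B})$. If $p<8B$, this again follows from Section 2. So assume $p\ge8B$, in which case (1) holds.

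Run Algorithm 1 with

$$\ell=\lfloor q/(4B)\rfloor,\qquad E=\lfloor T/(p\ell)\rfloor.$$

Then $\ell\ge q/(8B)$. Also $p\ell\le p^2r/(4B)\le T$, so $E\ge1$ and $pE\ge T/(2\ell)$.

Call an epoch *good* if it has fewer than $r$ switches. Let $g_i$ be the number of good epochs of block $i$, and let $g=\sum_ig_i$.

When $\|A\|\le4$ the instance is valid after rescaling, so the expected number of epochs with more than $q$ calls is at most $BT/q\le T/(4\ell)\le pE/2$. By Theorem 3.1,

$$\mathbf E\big[g\cdot\mathbf 1\{\|A\|\le4\}\big]\ge pE\big(1-e^{-N/2}-\tfrac12-e^{-rN}\big)\ge pE/4. \tag{8}$$

Suppose a unit direction $\mathbf h$ is used for $m$ consecutive rounds. Since $\mathbf h\cdot\mathbf S_i\ge0$ when it is chosen, $\|\mathbf S_i\|^2$ grows by at least $m^2$. A good epoch consists of at most $r$ such runs, of total length $\ell$. It therefore increases $\|\mathbf S_i\|^2$ by at least $\ell^2/r$, and no epoch decreases it. As $g_i\le E$, at the end

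$$\|\mathbf S_i\|\ge\ell\sqrt{g_i/r}\ge\ell g_i/\sqrt{rE}.$$

By the definition of the net, some $\mathbf u\in\mathcal U$ has $\mathbf u^i\cdot\mathbf S_i\le-\|\mathbf S_i\|/(2\sqrt p)$ for every $i$. By (P2), $\mathcal K$ contains a point $\mathbf x^*$ with $\mathbf w$-part $\mathbf u$ and $\mathbf z$-part zero. Using (3),

$$\text{Regret}\ge-\sum_tf_t(\mathbf x^*)\ge\frac{\varepsilon}{2\sqrt p}\sum_{i=1}^p\|\mathbf S_i\|\ge\frac{\varepsilon\,\ell\,g}{2\sqrt{prE}}.$$

By (8), there is a fixed $A$ with $\|A\|\le4$ for which the expectation over the learner's tape satisfies

$$\mathbf E[\text{Regret}]\ge\frac{\varepsilon\ell}{8}\sqrt{\frac{pE}{r}}\ge\frac\varepsilon8\sqrt{\frac{T\ell}{2r}}\ge\frac{\varepsilon}{32}\sqrt{\frac{Tp}{B}}.$$

Scaling the domain and the plays by $1/14$ puts $\mathcal K$ in $\mathbb B$ and divides the regret by 14. Against a deterministic learner, the entire interaction can be simulated beforehand. $\square$

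### 4.2. Quadratic Memory

**Theorem 4.2.** *There is an absolute constant $C$ such that for $T\ge Cn^{15}$, a deterministic $(O(n^2\log T),1)$-algorithm using only linear optimization has regret at most $13\sqrt T$ on every domain $\mathcal K\subseteq\mathbb B$.*

*Proof.* Let $\delta=1/T$ and $\mathcal K'=\mathcal K+\delta\mathbb B$.

*Testing a point.* Given $\mathbf v$, we can use $O(n\log T)$ calls to do one of two things: certify that $\operatorname{dist}(\mathbf v,\mathcal K)\le2\delta$, or find $\mathbf a\ne\mathbf 0$ with $\mathbf a\cdot\mathbf x\le\mathbf a\cdot\mathbf v$ for all $\mathbf x\in\mathcal K'$.

If $\|\mathbf v\|\ge2$, take $\mathbf a=\mathbf v$. Otherwise consider the convex function $\varphi(\mathbf a)=\max_{\mathbf x\in\mathcal K}\mathbf a\cdot(\mathbf x-\mathbf v)$. On $\mathbb B$ it is bounded by 3 in absolute value and has minimum $-\operatorname{dist}(\mathbf v,\mathcal K)$. One call gives its value and a subgradient. The center of gravity method (Bubeck, 2015, Theorem 2.1) finds a $\delta$-minimizer $\mathbf a\in\mathbb B$ with $O(n\log T)$ calls. If $\varphi(\mathbf a)\le-\delta$, return $\mathbf a$. Otherwise the distance is at most $2\delta$.

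*The algorithm.* Choose an integer $\ell=\Theta(n^2\log T)$ such that $2n$ tests and two further calls cost at most $\ell/2$ calls. Set

$$\lambda=\frac{\sqrt T}{n\ln T},\qquad\rho=2\ell\sqrt n\,T^{-1/4}.$$

The state is a point $\mathbf y$, initially $\mathbf 0$, and a matrix $H$, initially $\sqrt T\,I$. In each round, play $\mathbf x_t=\mathbf y$ and set $\mathbf y\leftarrow\mathbf y-H^{-1}\mathbf g_t$, where $\mathbf g_t\in\partial f_t(\mathbf x_t)$.

Before playing in rounds $1,\ell+1,2\ell+1,\dots$, test the $2n$ points $\mathbf y\pm\rho H^{-1/2}\mathbf e_j$. If some test returns a vector $\mathbf a$, use two calls to rescale it by a positive factor so that $\max_{\mathbf x\in\mathcal K'}|\mathbf a\cdot(\mathbf y-\mathbf x)|=1$. Then make the *correction*

$$H\leftarrow H+\lambda\mathbf a\mathbf a^\top,\qquad\text{followed by}\qquad\mathbf y\leftarrow\mathbf y-\lambda H^{-1}\mathbf a.$$

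Repeat until all $2n$ points are certified.

*Feasibility.* The hull of the tested points contains the ball of radius $\rho/\sqrt n=2\ell T^{-1/4}$ around $\mathbf y$ in the norm $\|\cdot\|_H$. Each gradient step has length at most $T^{-1/4}$ in this norm. So every point played is within $2\delta$ of $\mathcal K$.

*The potential.* Let $\Psi(\mathbf x)=\frac12\|\mathbf x-\mathbf y\|_H^2$. A gradient step changes it by

$$\Delta\Psi(\mathbf x)\le-\mathbf g_t\cdot(\mathbf x_t-\mathbf x)+\frac1{2\sqrt T}. \tag{9}$$

For a correction, put $u(\mathbf x)=\mathbf a\cdot(\mathbf y-\mathbf x)$ and $\tau=\lambda\mathbf a^\top H^{-1}\mathbf a$, using the old values of $\mathbf y$ and $H$. On $\mathcal K'$ we have $-\beta\le u\le1$, where

$$\beta=\min\{1,\rho\sqrt{\tau/\lambda}\}\le\frac{\rho^2}{2\lambda}+\min\{1,\tau/2\}\le\frac{\rho^2}{2\lambda}+\ln(1+\tau).$$

In this range $u-u^2/2\ge|u|/2-2\beta$. Expanding the square gives, for $\mathbf x\in\mathcal K'$,

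$$\begin{aligned}
\Delta\Psi(\mathbf x)&=-\lambda\Big(u(\mathbf x)-\frac{u(\mathbf x)^2}2\Big)+\frac{\lambda\tau}{2(1+\tau)}\\
&\le-\frac\lambda2|u(\mathbf x)|+\rho^2+\frac52\lambda\ln(1+\tau).
\end{aligned}\tag{10}$$

Since $\mathcal K'$ contains a ball of radius $\delta$, we have $\|\mathbf a\|\le T$. So $H\preceq T^4I$ during the first $T$ corrections. Each correction multiplies $\det H$ by $1+\tau$, so over these corrections

$$\lambda\sum\ln(1+\tau)\le4\lambda n\ln T=4\sqrt T. \tag{11}$$

*The number of corrections.* Let $\mathbf c$ be the centroid of $\mathcal K'$. We claim that $|u(\mathbf c)|\ge\frac1{n+1}-\beta$. This is trivial if $\beta=1$. Otherwise $u(\mathbf x_0)=1$ for some $\mathbf x_0\in\mathcal K'$. By the Minkowski–Radon inequality, the point $\mathbf c-(\mathbf x_0-\mathbf c)/n$ lies in $\mathcal K'$. The claim follows since $u\ge-\beta$ at that point.

The assumption on $T$ gives $\rho^2\le\lambda/(10n)$. Hence (10) yields

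$$\Delta\Psi(\mathbf c)\le-\frac\lambda{8n}+3\lambda\ln(1+\tau).$$

The value $\Psi(\mathbf c)$ is nonnegative and starts at no more than $2\sqrt T$. By (9), it grows by at most 5 per gradient step. As long as the number $J$ of corrections is at most $T$, (11) therefore gives $J\lambda/(8n)\le5T+14\sqrt T$, that is,

$$J=O(n^2\sqrt T\log T).$$

This is less than $T$, so the bound holds throughout the run. The total number of calls is at most $\frac\ell2(\lceil T/\ell\rceil+J)\le T$.

*Regret.* Sum (9) and (10) at any $\mathbf x\in\mathcal K$. Using convexity, (11) and the feasibility bound, we obtain

$$\text{Regret}\le\tfrac12\sqrt T+\tfrac12\sqrt T+10\sqrt T+J\rho^2+2.$$

Here $J\rho^2=O(n^7\log^3T)$, which is at most $\sqrt T$ when $C$ is large enough.

*Precision.* At the end of each round, round $\mathbf y$ to the grid of mesh $T^{-10}$. Replace $H$ by a symmetric matrix on that grid lying between $H$ and $H+2nT^{-10}I$. At that moment $\|\mathbf y\|\le3$ and $H\preceq T^4I$, so the state fits in $O(n^2\log T)$ bits.

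Rounding changes $\Psi$ on $\mathcal K'$ by at most $T^{-2}$ per round. It moves $\mathbf y$ by less than $T^{-1/4}$ in the $H$-norm, which the factor 2 in $\rho$ allows for. It does not decrease $H$, so the feasibility argument and (11) remain valid. The regret is thus at most $12\sqrt T+3\le13\sqrt T$. $\square$

## 5. Conclusions and Open Problems

With a projection oracle, one stored vector is enough for optimal regret. With one linear optimization per round on average, $\tilde\Theta(n^2)$ bits are necessary, and at long horizons sufficient. A method with the memory footprint of Online Frank-Wolfe therefore cannot match gradient descent on general domains, even after it has had time to explore them.

Two questions remain. First, we have not shown that the exponent $1/4$ is tight. With $\tilde O(n)$ bits between rounds, the factor multiplying $\sqrt T$ lies between $n^{1/4}$ and $n^{1/2}$, up to logarithms. Second, for randomized learners our adversary needs to see the points played. We prove no memory lower bound for a randomized learner facing a fixed sequence of costs.
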